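# The Nonparametric Off-Policy Policy Gradient at Vanishing Bandwidth: Sharp Variance and a Threshold at Three State Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric off-policy policy gradient (NOPG) differentiates the solution of a kernel Bellman equation with respect to the policy. Its original theory covers only the value, and only with infinitely many samples. We ask how much smoothing the gradient of a deterministic policy needs. We determine its finite-sample variance up to constant factors, as a function of the state, action and next-state bandwidths, with no lower limit on any of them. This gives a necessary and sufficient condition for mean-square consistency. A common state-action bandwidth may shrink arbitrarily fast if and only if the state has at least three dimensions. In that case one may even differentiate the return of a one-nearest-neighbor model, whose $Q$-function is piecewise constant and carries all the reward noise. With a suitable metric, this gradient is minimax optimal in state dimensions two, three and four.

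## 1 Introduction

Batch reinforcement learning improves a policy from a fixed set of transitions. Tosatto, Carvalho and Peters [1], extending [2], fit a Nadaraya–Watson model to these transitions, solve its Bellman equation in closed form, and differentiate the result. Their estimator, NOPG, needs no importance weights and applies to deterministic policies.

They bound the bias of the value in the limit of infinite data. The gradient is studied by simulation, where its variance grows as the bandwidth $h$ decreases. Classical theory suggests the same. In $d$ dimensions, the derivative of a kernel regression at a point is consistent only when $nh^{d+2}\to\infty$. Once $h$ is far below the sample spacing $n^{-1/d}$, the model essentially copies the nearest transition, and in the limit the action derivative of its $Q$-function is zero almost everywhere.

One would expect no information about the gradient to survive. However, NOPG differentiates an integral over states, and a change of policy moves probability across the boundaries between nearest-neighbor cells. We show that this flow can estimate the true gradient consistently.

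**Contribution.** We prove matching upper and lower bounds on the variance of NOPG (Theorem 1) and a bound on its bias (Theorem 2). They hold over an infinite horizon, with all samples reused at every step. They identify the consistent bandwidth sequences and show a threshold at state dimension three (Theorem 3). They also give rates for the nearest-neighbor limit (Theorem 4).

## 2 Problem Statement

Consider a Markov decision process with states $s\in\mathbb R^{d_s}$, actions $a\in\mathbb R^{d_a}$ and discount $\gamma\in(0,1)$. Write $x=(s,a)$ and $d=d_s+d_a$. The initial density is $\mu_0$, the transition density is $p(\cdot|x)$, and the mean reward is $r(x)$.

The policy $\pi_\theta$ is deterministic, with $\theta$ in a bounded open set $\Theta$, and we write $x(s)=(s,\pi_\theta(s))$. Let $V$ and $Q$ be its value functions, $\mu$ its unnormalized discounted state density, and $J=\int\mu_0V$ its return. The target is the deterministic policy gradient [3]

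$$g=\nabla_\theta J=\int\mu(s)\,\nabla_\theta\pi_\theta(s)^\top\nabla_aQ(x(s))\,ds. \tag{1}$$

The data are $n\ge12$ independent triples $(X_i,r_i,S_i')$ with a common law. Here $X_i=(S_i,A_i)$ has an unknown density $\beta$. Given $X_i$, the reward $r_i$ has mean $r(X_i)$ and $S_i'$ has density $p(\cdot|X_i)$. The two may be dependent.

**Assumptions.** Fix $L\ge1$.

- **(A1)** $\log\beta$ is $L$-Lipschitz, as in [1], and $\beta(x)\le Le^{-|x|/L}$.
- **(A2)** $|r_i|\le R_0$, $|\nabla r|\le R_1$, and $\nabla r$ is $R_2$-Lipschitz.
- **(A3)** $\mu_0(s)\le Le^{-|s|^2/L}$. The function $p(s|x)$ is $C^2$ in $(s,x)$, and its derivatives of order $0$, $1$ and $2$ obey the same bound in absolute value.
- **(A4)** $\pi_\theta(s)$ is measurable in $s$ and $C^1$ in $\theta$, with $|\pi_\theta(s)|+|\nabla_\theta\pi_\theta(s)|\le L(1+|s|)$.

The lower bounds also use a nondegeneracy condition. Let $B$ be the unit ball of $\mathbb R^{d_s}$.

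- **(A5)** $\pi_\theta$ is $L$-Lipschitz in $s$. For one coordinate of $\theta$, $\partial_\theta\pi_\theta(s)=\chi(s)e$ with a fixed unit vector $e$ and $\chi\ge0$. On $B$, the functions $\chi$, $\mu_0$ and every $p(\cdot|x)$ are at least $1/L$.

Bounded dynamics with two bounded continuous derivatives and additive Gaussian noise satisfy the conditions on $p$. An output bias of a network policy with a $\tanh$ output is a coordinate as in (A5).

Constants $c,C>0$ may change from line to line. They depend only on $L$, $\gamma$ and the dimensions, and in particular not on $R_0,R_1,R_2$. The variance of a vector is the trace of its covariance.

## 3 The Nonparametric Gradient at Small Bandwidths

### 3.1 The Estimator and Its Scales

**Definition 1** (NOPG [1]). Given bandwidths $h_s,h_a>0$ and $b\ge0$, the responsibilities are

$$\varepsilon_i(x)=\frac{k_i(x)}{\sum_jk_j(x)},\qquad k_i(s,a)=\exp\Big(-\frac{|s-S_i|^2}{2h_s^2}-\frac{|a-A_i|^2}{2h_a^2}\Big).$$

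Write $\varepsilon_i(s)=\varepsilon_i(x(s))$. With $\xi$ a standard Gaussian vector, set

$$w_i=\int\mu_0(s)\varepsilon_i(s)\,ds,\qquad \hat P_{ij}=\mathbb E_\xi\,\varepsilon_j(S_i'+b\xi),\qquad G=(I-\gamma\hat P)^{-1}.$$

The estimates are $\hat J=w^\top G\,(r_1,\dots,r_n)^\top$ and $\hat g=\nabla_\theta\hat J$.

The case $b=0$ replaces the next-state kernel by its mean, as in the policy-improvement experiments of [1].

A normalized kernel cannot resolve distances below the sample spacing. The following quantities account for this.

**Definition 2.** Let $\lambda=nh_s^{d_s}h_a^{d_a}$ and

$$\tau=\min(1,\lambda^{1/d}),\qquad \ell_s=\frac{h_s}{\tau},\qquad \ell_a=\frac{h_a}{\tau},\qquad u=\min\Big(1,\frac b{\ell_s}\Big).$$

Define

$$\mathcal E=\int_B\frac{dv}{\tau^2+u|v|},\qquad \mathcal V=\frac{\mathcal E}{n\ell_a^{d_a+2}}. \tag{2}$$

We call $\ell_s$ and $\ell_a$ the effective bandwidths. Direct integration gives $\mathcal E\asymp1/(\tau^2+u)$ for $d_s\ge2$. For $d_s=1$ it gives $\mathcal E=(2/u)\log(1+u/\tau^2)$, read as $2/\tau^2$ at $u=0$.

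Throughout, we assume $h_s\le h_a$, $\ell_a\le1$ and $b\le1$.

### 3.2 A Theoretical Analysis

**Theorem 1** (Variance). *Under (A1)–(A4),*

$$\operatorname{Var}\hat g\le CR_0^2\,\mathcal V.$$

*Suppose also that (A5) holds and $\operatorname{Var}(r_i\mid X_i,S_i')\ge1/L$. There is a constant $h_0>0$ such that, whenever $\ell_a,b\le h_0$,*

$$\operatorname{Var}\hat g\ge c\,\mathcal V.$$

The lower bound holds for every such process, so $\mathcal V$ is the order of the variance in each instance.

**Theorem 2** (Bias). *Under (A1)–(A4),*

$$|\mathbb E\hat g-g|\le C\Big[(R_0+R_1)(\ell_a+b)+R_2\ell_a+\frac{R_0}{n\ell_a^{d_a+1}}\Big].$$

The last term comes from reusing samples. Since $n\ell_a^{d_a}\ge1$ and $\mathcal E\ge c$, its square is at most $CR_0^2\mathcal V$. Hence

$$\mathbb E|\hat g-g|^2\le C(R_0+R_1+R_2)^2\,(\ell_a^2+b^2+\mathcal V). \tag{3}$$

All proofs are in the appendix.

### 3.3 Bandwidth Analysis

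Let $h_s=h_a=h$, so that $\ell_s=\ell_a=\max(h,n^{-1/d})$. Theorem 1 gives the following orders. When $d_s=1$, the last two rows carry an extra factor $\log(1+1/\tau)$.

| State-action bandwidth | Next-state bandwidth | Variance |
|---|---|---|
| $h\ge n^{-1/d}$ | any | $n^{-1}h^{-d_a-2}$ |
| $h<n^{-1/d}$ | $b=0$ | $n^{-d_s/d}\,h^{-2}$ |
| $h<n^{-1/d}$ | $b=h$ | $n^{-(d_s-1)/d}\,h^{-1}$ |
| $h<n^{-1/d}$ | $b\ge n^{-1/d}$ | $n^{-(d_s-2)/d}$ |

The bandwidth experiment of [1] shrinks all three bandwidths together, as in the third row. For $d_s\ge2$, the divergence in that row comes from shrinking $b$. If $b$ stays at the sample spacing, the variance reaches a plateau.

**Theorem 3** (Consistency). *Assume all the conditions of Theorem 1. Let $h_s=h_a=h_n\to0$ and $b=b_n\to0$. Then $\mathbb E|\hat g-g|^2\to0$ if and only if*

$$\begin{cases}nh_n^{d_a+2}\to\infty,& d_s\le2,\\[2pt] n^{d_s/d}h_n^2+n^{(d_s-1)/d}b_n\to\infty,& d_s\ge3.\end{cases}$$

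*In particular, with $b_n=n^{-1/d}$, NOPG is consistent for every sequence $h_n\to0$ if and only if $d_s\ge3$.*

An informal count explains the threshold. With cells of diameter $\ell=n^{-1/d}$, the graph of the policy crosses about $\ell^{-d_s}$ cells. As $\theta$ moves, the mass of each cell changes at a rate of about $\ell^{d_s-1}$. The cells carry independent noise, so the variance is about $\ell^{-d_s}\ell^{2d_s-2}=\ell^{d_s-2}$.

The proof must handle two effects that this count ignores. Cell boundaries nearly tangent to the graph produce very large derivatives. In addition, trajectories of the fitted model merge and enter cycles, which makes the cells dependent.

### 3.4 The Nearest-Neighbor Limit

Fix $\ell_s\le b\le\ell_a\le1$ with $n\ell_s^{d_s}\ell_a^{d_a}=1$. For $0<\tau\le1$, let $\hat J_\tau$ be the estimate with $h_s=\tau\ell_s$ and $h_a=\tau\ell_a$. Its limit $\hat J_0$ is the return of the one-nearest-neighbor model in the norm

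$$\|(s,a)\|^2=|s|^2/\ell_s^2+|a|^2/\ell_a^2, \tag{4}$$

with ties split equally and next states perturbed by $b\xi$.

**Theorem 4.** *Assume (A1)–(A4), $d_s\ge2$ and $R_0,R_1,R_2\le1$. Let $e_n=\ell_a^2+1/(n\ell_a^{d_a+2})$.*

*(a) For every $\theta$ and every $\tau\in(0,1]$, $\mathbb E|\nabla\hat J_\tau-\nabla J|^2\le Ce_n$. Moreover, $\hat J_0$ almost surely belongs to the Sobolev space $W^{1,2}(\Theta)$, and*

$$\mathbb E\int_\Theta|\nabla\hat J_0-\nabla J|^2\,d\theta\le C|\Theta|\,e_n.$$

*(b) If $d_s\le4$, the choice $\ell_a=n^{-1/(d_a+4)}$ is admissible and gives $e_n=2n^{-2/(d_a+4)}$. This order is minimax. Under (A5) and for large $n$, every estimator of $g$ has mean squared error at least $cn^{-2/(d_a+4)}$ for some admissible reward law, even if $\beta$ and $p$ are known.*

For $d_s\ge4$, the choice $\ell_s=\ell_a$ gives $e_n\le2n^{-2/d}$. This is faster than the optimal rate $n^{-2/(d+4)}$ for estimating $\nabla r$ at a single point [4].

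For $d_s=2$, the plateau is of order $(h_s/h_a)^2$. Consistency is then restored by letting the ratio $h_a/h_s$ grow. This agrees with the tuning in [1], which inflates the action bandwidth more than the state bandwidth.

## 4 Related Work

### 4.1 Model-Based Estimation

Kernel Bellman equations go back to Ormoneit and Sen [5] and Kroemer and Peters [6]. Fonteneau et al. [7] and Giegrich et al. [8] evaluate policies by joining nearby transitions into artificial trajectories. These analyses, like those in [1, 2], concern values. A recent study of pathwise gradients through kernel models [9] uses the classical pointwise asymptotics for derivatives, which require many samples per kernel window.

### 4.2 Model-Free Estimation

The closest result on deterministic policy gradients is due to Kallus and Uehara [10]. For finite horizons and scalar actions, their cross-fitted doubly robust estimator has variance of order $1/(nh^3)$ and mean squared error $O(n^{-4/7})$. It assumes three action derivatives and convergence rates for several nuisance estimators. The first row of our table has the same variance without nuisance estimators or sample splitting. Our error rate is for two derivatives and does not improve on theirs. The other rows have no counterpart in their work.

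### 4.3 Averaged Derivatives

It is well known that averaging a regression estimate reduces its variance. Examples are partial means [11] and matching with a fixed number of neighbors [12].

The closest small-bandwidth result for derivatives is that of Cattaneo, Crump and Jansson [13]. Their density-weighted average derivative can be consistent when the underlying kernel estimate is not. Its variance contains a term of order $1/(n^2h^{d+2})$, so the bandwidth still has a lower limit.

Other work extracts derivatives from piecewise constant fits by smoothing them again [14] or by differencing averages across tree splits [15]. Hu et al. [16] study the total variation of functions that are constant on Voronoi cells. To our knowledge, neither the variance formula (2) nor the dimension threshold has appeared before, even for contextual bandits.

We borrow two proof ideas. Bounding a variance through two walks in a shared environment is standard for random walks in random environments [17]. The inverse-distance factor in (2) comes from averaging over directions, as in Kaufman's proof of the projection theorem [18].

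## 5 Conclusion and Future Work

We determined the order of the variance of NOPG for deterministic policies and derived the bandwidths at which it is consistent. From three state dimensions on, no smoothing in the action is needed.

The results assume independent samples and smooth transition densities. They concern a fixed parameter or an average over parameters, so they do not yet control gradient ascent that reuses one dataset. We do not claim that the bias bound is sharp, or that the rate is minimax for $d_s>4$. These questions, and the dependence of the constants on the discount, are left open.

## References

[1] S. Tosatto, J. Carvalho, J. Peters. Batch reinforcement learning with a nonparametric off-policy policy gradient. arXiv:2010.14771, 2020.

[2] S. Tosatto, J. Carvalho, H. Abdulsamad, J. Peters. A nonparametric off-policy policy gradient. *AISTATS*, 2020.

[3] D. Silver et al. Deterministic policy gradient algorithms. *ICML*, 2014.

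[4] C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8, 1980.

[5] D. Ormoneit, S. Sen. Kernel-based reinforcement learning. *Machine Learning* 49, 2002.

[6] O. Kroemer, J. Peters. A non-parametric approach to dynamic programming. *NIPS*, 2011.

[7] R. Fonteneau, S. Murphy, L. Wehenkel, D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.

[8] M. Giegrich, R. Oomen, C. Reisinger. $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836, 2023.

[9] When do pathwise policy gradients beat REINFORCE? Smoothing and support in world models and simulators. arXiv:2612.28750, 2026.

[10] N. Kallus, M. Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. arXiv:2006.03900, 2020.

[11] W. K. Newey. Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10, 1994.

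[12] A. Abadie, G. Imbens. Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 2006.

[13] M. Cattaneo, R. Crump, M. Jansson. Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* 30, 2014.

[14] H. Klyne, R. D. Shah. Average partial effect estimation using double machine learning. arXiv:2308.09207, 2023.

[15] N. Wycoff. Regression trees know calculus. arXiv:2405.13846, 2024.

[16] A. J. Hu, A. Green, R. J. Tibshirani. The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.

[17] E. Bolthausen, A.-S. Sznitman. On the static and dynamic points of view for certain random walks in random environment. *Methods and Applications of Analysis* 9, 2002.

[18] R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

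[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix: Support to the Theoretical Analysis

We treat one coordinate of $\theta$ at a time, and a dot denotes its derivative. Put

$$m=n\ell_s^{d_s}\ell_a^{d_a}=\max(1,\lambda),\qquad N=n\ell_a^{d_a}=m\ell_s^{-d_s},\qquad \mathcal V_0=\frac1{N\ell_a^2}.$$

Then $\mathcal V=\mathcal E\mathcal V_0$, and at least one of $m$ and $\tau$ equals $1$.

We use the norm (4) and write $\langle x\rangle=1+\|x\|$. Thus $k_i(x)=e^{-\|x-X_i\|^2/2\tau^2}$ and $|x|\le\ell_a\|x\|$. In the *rescaled coordinates* $\tilde x=(s/\ell_s,a/\ell_a)$ this norm is Euclidean, and $n\beta(x)\,dx\le Lm\,d\tilde x$. Assumption (A1) implies $\beta(x)\ge ce^{-L|x|}$.

Differentiating the responsibilities gives

$$\dot\varepsilon_i(s)=\sum_j\alpha_{ij}(s),\qquad \alpha_{ij}(s)=\varepsilon_i(s)\varepsilon_j(s)\frac{(A_i-A_j)\cdot\dot\pi(s)}{h_a^2}=-\alpha_{ji}(s).$$

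Consequently

$$|\alpha_{ij}(s)|\le C(1+|s|)\,\ell_a^{-1}\tau^{-2}\,\|X_i-X_j\|\,\varepsilon_i(s)\varepsilon_j(s). \tag{5}$$

Let $U(s)=\sum_{i,j}|\alpha_{ij}(s)|$. For fixed data, $U$ grows at most linearly, which justifies the termwise differentiation of the discounted series below.

Let $p_b(\cdot|x)$ be the density of $S_i'+b\xi$ given $X_i=x$. By (A3), there is a centered Gaussian density $\nu$, with variance at least one and depending only on $L$, such that

$$\mu_0,\ p_b,\ |\nabla_xp_b|,\ |\nabla_x^2p|\le C\nu,\qquad |p_b-p|+|\nabla_x(p_b-p)|\le Cb\,\nu, \tag{6}$$

uniformly in $x$ and $b\in[0,1]$.

## A.1 Moments of the Responsibilities

**Proposition 1.** *Let $I$ be a set of at most six indices, and let $q>0$. There is $W(x)\ge1$, depending only on $(X_j)_{j\notin I}$, such that*

$$\varepsilon_i(x)\le W(x)\,m^{-1}\langle x-X_i\rangle^{-q}\qquad(i\in I).$$

*For each $k\ge1$, $\mathbb EW(x)^k\le Ce^{C|x|}$, with constants depending also on $k$ and $q$. The bound remains true if other samples of $I$ are deleted.*

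*Proof.* Let $D=\max(1,\min_{j\notin I}\|x-X_j\|)$ and $K=\#\{j\notin I:\|x-X_j\|\le1\}$. Comparing with the nearest sample outside $I$, and using $\tau\le1$,

$$\varepsilon_i(x)\le e^{-(\|x-X_i\|^2-D^2)_+/2}\le CD^q\langle x-X_i\rangle^{-q}.$$

If $m>1$ and $K\ge1$, then $\tau=1$ and also $\varepsilon_i(x)\le CK^{-1}e^{-\|x-X_i\|^2/2}$. Hence we may take $W=CD^q(1+m/(1+K))$.

For $1\le t\le1/\ell_s$, the $\|\cdot\|$-ball of radius $t$ around $x=(s,a)$ contains the set $\{|s'-s|\le t\ell_s/2,\ |a'-a|\le\ell_a/2\}$. By (A1), its $\beta$-mass is at least $c\beta(x)tm/n$.

Thus $K$ is binomial with mean at least $c\beta(x)m$. For integer $k$, every binomial variable satisfies $\mathbb E(1+K)^{-k}\le k!/(\mathbb EK)^k$. This controls the moments of $m/(1+K)$.

In the same range of $t$,

$$\mathbb P(D>t)\le e^{-c\beta(x)t}\le C(\beta(x)t)^{-2k}.$$

Also $D\le(1+|x|+|X_j|)/\ell_s$ for any $j\notin I$. Integrate the tail up to $1/\ell_s$, and apply Cauchy–Schwarz on $\{D>1/\ell_s\}$. This gives $\mathbb ED^k\le C\beta(x)^{-2k}(1+|x|)^k$, and the claim follows. ∎

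A *diagram* consists of at most four states $s_1,s_2,\dots$, called slots, of which the first $M\in\{0,1,2\}$ are *marked*. Each slot $t$ carries an index $i_t$. A marked slot also carries an index $j_t\ne i_t$. Put $x_t=x(s_t)$ and

$$\Pi=\prod_{t\le M}|\alpha_{i_tj_t}(s_t)|\prod_{t>M}\varepsilon_{i_t}(s_t),\qquad \Xi=e^{C\sum_t|s_t|}.$$

We allow the factor of a slot to be computed with the sample $i_t$ of another slot deleted. The deleted sample then has responsibility zero in that factor. The sums below run over all indices.

**Proposition 2.** *(a) If $M\le1$, then*

$$\mathbb E\sum\Pi\prod_t\langle x_t-X_{i_t}\rangle\le C\Xi\,\ell_a^{-M}.$$

*(b) For two different slots $t$ and $t'$,*

$$\mathbb E\sum_{i_t=i_{t'}}\Pi\le\frac{C\Xi}{m\,\ell_a^M\langle x_t-x_{t'}\rangle^{d+1}}\Big(1+\frac{\mathbf 1_{M=2}}{\tau^2+\|x_1-x_2\|}\Big). \tag{7}$$

*The last fraction can be omitted if the sum is restricted to $\{i_1,j_1\}\ne\{i_2,j_2\}$.*

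*Proof.* Fix the pattern of equalities among the indices. There are boundedly many patterns. Condition on the at most six samples involved, and apply Proposition 1 and Hölder's inequality with a large $q$. By exchangeability, each distinct index contributes an integral against a measure bounded by $Lm\,d\tilde x$.

The triangle inequality gives

$$\|X_i-X_j\|\le\langle x_t-X_i\rangle\langle x_t-X_j\rangle,\qquad \langle x_t-x_{t'}\rangle\le\langle x_t-X_i\rangle\langle x_{t'}-X_i\rangle.$$

So, by lowering $q$, we can absorb all polynomial factors and extract the factor $\langle x_t-x_{t'}\rangle^{-d-1}$ in (b). Every sample keeps an integrable decay factor.

*Case $\tau=1$.* Each distinct index contributes $m$, and each responsibility contributes $m^{-1}$, including the two in (5). There are at least as many responsibilities as distinct indices, and in (b) there is at least one more. Both bounds follow, without the last fraction.

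*Case $\tau<1$.* Now $m=1$. We work in rescaled coordinates and drop the tildes. Since $\varepsilon_i\varepsilon_j\le\min(k_i/k_j,k_j/k_i)$,

$$\varepsilon_i\varepsilon_j(x)\le(\varepsilon_i\varepsilon_j)^{1/2}(x)\exp\Big(-\frac{\big||x-X_i|^2-|x-X_j|^2\big|}{4\tau^2}\Big).$$

Use this at each marked slot, and apply Proposition 1 to the square root. As $d\ge2$, the image of $(1+|y|)^{-q}dy$ under $y\mapsto|y|^2$ has a bounded density. Therefore

$$\sup_{D\in\mathbb R}\int\tau^{-2}e^{-||y|^2-D|/4\tau^2}(1+|y|)^{-q}\,dy\le C. \tag{8}$$

Suppose that $M\le1$, or that the two marked pairs differ as sets. Then each marked pair has a member outside any other marked pair. Integrate these members first, using (8) and bounding their remaining decay factors by one. The other integrals are bounded.

It remains to treat two equal marked pairs $\{i,j\}$. Put $v=X_i-X_j$ and $y=(X_i+X_j)/2$, so that $|x-X_i|^2-|x-X_j|^2=2v\cdot(y-x)$. We have

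$$|v\cdot(y-x_1)|+|v\cdot(y-x_2)|\ge\tfrac12|v\cdot(y-x_1)|+\tfrac12|v\cdot(x_1-x_2)|.$$

Both $1+|v|$ and $1+|y-x_1|$ are at most $\langle x_1-X_i\rangle\langle x_1-X_j\rangle$. Hence, for some $q'>d$, the integral over $(X_i,X_j)$ is at most

$$C\tau^{-4}\iint\frac{|v|\,e^{-|v\cdot(y-x_1)|/4\tau^2}\,e^{-|v\cdot(x_1-x_2)|/4\tau^2}}{(1+|v|)^{q'}(1+|y-x_1|)^{q'}}\,dy\,dv.$$

For any vector $\zeta$, $\int e^{-|\zeta\cdot y|}(1+|y|)^{-q'}dy\le C/(1+|\zeta|)$. The $y$-integral is therefore at most $C\tau^2/|v|$. The $v$-integral then bounds the whole expression by $C/(\tau^2+|x_1-x_2|)$. ∎

**Proposition 3.** *Partition the slots into blocks, with $t$ and $t'$ in different blocks. Let $s_k=Y_{[k]}+b\xi_k$, where there is one $Y\sim\nu$ for each block and all the $Y$'s and $\xi$'s are independent. The expectation of the right side of (7) is at most*

- *$C/(N\ell_a)$, if $M=1$;*
- *$C\mathcal V$, if $M=2$;*
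- *$C\mathcal V_0$, if $M=2$ and the last fraction is omitted.*

*The same bounds hold for independent slots with law $\nu$.*

*Proof.* We absorb $\Xi$ by doubling the variances of the $Y$'s and $\xi$'s. We also use $\|x_k-x_{k'}\|\ge|s_k-s_{k'}|/\ell_s$.

The difference $s_t-s_{t'}$ has a bounded density. Thus $\langle x_t-x_{t'}\rangle^{-d-1}$ has expectation at most $C\ell_s^{d_s}=Cm/N$. This proves the first and third bounds.

For the second, suppose first that $\{t,t'\}=\{1,2\}$. The product of the decay factor and the last fraction has expectation at most

$$C\ell_s^{d_s}\int_{\mathbb R^{d_s}}\frac{dv}{(1+|v|)^{d+1}(\tau^2+|v|)}\le C\ell_s^{d_s}\mathcal E.$$

Otherwise a marked slot, say slot $1$, is outside $\{t,t'\}$. Integrate $\xi_1$ first. If $b>0$, then $|s_1-s_2|/\ell_s\ge u|\xi_1-y|$ for some $y$ independent of $\xi_1$. Splitting at $|\xi_1-y|=1$ bounds the integral of the fraction by $C\mathcal E$. If $b=0$, the fraction is at most $\tau^{-2}\le C\mathcal E$. The decay factor is then integrated as before.

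The last statement holds because $\nu$ is at most a constant times the density of $Y+b\xi$. ∎

## A.2 Reuse of Samples

Write $\mathbf X=(X_1,\dots,X_n)$. The *averaged model* has reward $\sum_i\varepsilon_i(s)r(X_i)$ and transition density $\sum_i\varepsilon_i(s)p_b(\cdot|X_i)$. It depends on the data only through $\mathbf X$. Let $\bar\mu$, $\bar V$ and $\bar g$ be its discounted state density, value and gradient. Differentiating its Bellman equation gives

$$\bar g=\int\bar\mu(s)\sum_i\dot\varepsilon_i(s)\bar Q(X_i)\,ds,\qquad \bar Q(x)=r(x)+\gamma\int p_b(s|x)\bar V(s)\,ds. \tag{9}$$

We compare $\hat g$ with $\bar g$ through walks. For $0\le k\le t$, a *$(k,t)$-walk* starts from $\mu_0$ and makes steps $0,\dots,t$ as follows.

- At a step other than $k$, in state $s$, it selects the index $i$ with probability $\varepsilon_i(s)$.
- At the *marked* step $k$, it draws a pair $(i,j)$ with probability $|\alpha_{ij}(s)|/U(s)$. It selects $i$ and receives the weight $\omega=U(s)\operatorname{sign}\alpha_{ij}(s)$. If $U(s)=0$, the pair is arbitrary and $\omega=0$.
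- After selecting $i$, it obtains a reward and a point $y$, and moves to $y+b\xi$ with a new $\xi$.

A *stored* walk obtains $(r_i,S_i')$. A *fresh* walk obtains an independent copy from the conditional law given $X_i$.

Let $Z_{k,t}$ be $\omega$ times the last reward. Differentiating the discounted series term by term gives

$$\hat g=\sum_{k\le t}\gamma^t\,\mathbb E[Z_{k,t}^{\rm stored}\mid\text{data}],\qquad \bar g=\sum_{k\le t}\gamma^t\,\mathbb E[Z_{k,t}^{\rm fresh}\mid\mathbf X]. \tag{10}$$

**Proposition 4.** *Run one or two walks, each stored or fresh, independently given the data, with $T$ steps in total. Let $\mathcal R$ be the event that some index is selected at two different steps. For one walk,*

$$\mathbb E[|\omega|;\mathcal R]\le CT^6/(N\ell_a).$$

*For two walks,*

$$\mathbb E[|\omega_1\omega_2|;\mathcal R]\le CT^6\mathcal V,$$

$$\mathbb E[|\omega_1\omega_2|;\ \mathcal R\text{ and the marked pairs differ as sets}]\le CT^6\mathcal V_0.$$

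*Proof.* Condition on $\mathbf X$ and run the walks one after the other. Reveal $S_i'$, and then $r_i$, when a stored walk first selects $i$.

Every state has an *origin*: either its own draw from $\mu_0$, or the draw of the point $y$ in $y+b\xi$. There are at most $T+2$ possible origins. By (6), each newly drawn $y$ has conditional density at most $C\nu$ given the past. An initial state is never reused, and its density is at most a constant times that of $Y+b\xi$ with $Y\sim\nu$. We may therefore treat it in the same way.

On $\mathcal R$, let $v'$ be the first step that selects an index already selected, say at step $v$. The indices selected before $v'$ are distinct. Hence the states at $v$ and $v'$ have different origins.

Take as slots the marked steps together with $v$ and $v'$. Apply a union bound over $v$, $v'$ and the origins of the slots. It has at most $CT^6$ terms.

Fix one term. Call a variable *retained* if it is the origin, the noise or the choice of a slot. Bound the conditional law of each retained origin by $C\nu$. After including the weights $|\omega|$, the choice at a slot has mass $\varepsilon_i(s)$ or $|\alpha_{ij}(s)|$. Here $s$ is a function of earlier retained variables, because the origins are fixed.

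Keep only the requirement that $v$ and $v'$ select the same index and, in the last claim, the restriction on the marked pairs. These conditions and the dominating kernels depend only on retained variables. Integrating backward in time, all other variables integrate to at most one.

What remains is at most $C\sum_{i_v=i_{v'}}\Pi$, integrated over slots distributed as in Proposition 3, with blocks given by common origins. Take the expectation over $\mathbf X$ and apply Propositions 2 and 3. ∎

**Proposition 5.** *We have $\mathbb E(\hat g-\bar g)^2\le CR_0^2\mathcal V$ and $|\mathbb E(\hat g-\bar g)|\le CR_0/(N\ell_a)$.*

*Proof.* Given $\mathbf X$, the law of the walks restricted to the complement of $\mathcal R$ does not depend on whether they are stored or fresh. By (10) and Proposition 4,

$$|\mathbb E\hat g-\mathbb E\bar g|\le\frac{CR_0}{N\ell_a}\sum_{k\le t}\gamma^t(t+1)^6.$$

The quantities $\mathbb E\hat g^2$, $\mathbb E\hat g\bar g$ and $\mathbb E\bar g^2$ expand in the same way into pairs of walks, of which two, one or none are stored. They therefore differ from each other by at most

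$$CR_0^2\mathcal V\sum_{k\le t,\ k'\le t'}\gamma^{t+t'}(t+t'+2)^6.$$

Both series converge. Expanding $(\hat g-\bar g)^2$ finishes the proof. ∎

## A.3 Upper Bounds

**Proposition 6.** *Consider two Markov reward processes started from $\mu_0$, with transition densities $P_k(s,\cdot)\le C\nu$ and rewards $|f_k|\le R$, for $k=1,2$. Suppose that $|P_1(s,\cdot)-P_2(s,\cdot)|\le\eta(s)\nu$ and $|f_1-f_2|\le R\eta$. Then their discounted state densities and values satisfy*

$$|\mu_1-\mu_2|\le C\nu\int\eta\nu,\qquad \int|V_1-V_2|\,\nu\le CR\int\eta\nu.$$

*Proof.* For every signed measure $\sigma$ and $t\ge1$, we have $|\sigma P_k^t|\le C\|\sigma\|_1\nu$. In particular, $\mu_k\le C\nu$ and $\nu(I-\gamma P_k)^{-1}\le C\nu$. Insert these bounds in the identities

$$\mu_1-\mu_2=\gamma\mu_1(P_1-P_2)(I-\gamma P_2)^{-1},$$

$$V_1-V_2=(I-\gamma P_2)^{-1}\big(f_1-f_2+\gamma(P_1-P_2)V_1\big).\qquad∎$$

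**Proof of the upper bound in Theorem 1.** By Proposition 5, it suffices to bound $\operatorname{Var}\bar g$. Let a superscript $-l$ denote deletion of sample $l$. The Efron–Stein inequality [19, Section 3.1] gives

$$\operatorname{Var}\bar g\le\sum_l\mathbb E(\bar g-\bar g^{-l})^2.$$

For $i\ne l$ we have $\varepsilon_i=(1-\varepsilon_l)\varepsilon_i^{-l}$. Hence

$$\sum_i|\varepsilon_i-\varepsilon_i^{-l}|=2\varepsilon_l,\qquad \sum_i|\dot\varepsilon_i-\dot\varepsilon_i^{-l}|\le2|\dot\varepsilon_l|+\varepsilon_lU^{-l}.$$

Proposition 6, with $\eta=C\varepsilon_l$, gives

$$|\bar\mu-\bar\mu^{-l}|\le C\nu\int\nu\varepsilon_l,\qquad \sup|\bar Q-\bar Q^{-l}|\le CR_0\int\nu\varepsilon_l.$$

Replace $\dot\varepsilon$, $\bar\mu$ and $\bar Q$ in (9) one at a time, in this order. We obtain

$$|\bar g-\bar g^{-l}|\le CR_0\Big[\int\nu\sum_j|\alpha_{lj}|+\int\nu\,\varepsilon_lU^{-l}+\int\nu\varepsilon_l\int\nu U^{-l}\Big].$$

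Square each term and sum over $l$. Each gives a diagram with $M=2$ in which two slots share the index $l$. The first has two slots. The third has four independent slots. The second has four slots with $s_3=s_1$ and $s_4=s_2$, so (7) bounds it by the same expression as the first. By Propositions 2 and 3, each has expectation at most $C\mathcal V$. ∎

**Proof of Theorem 2.** By Proposition 5, it suffices to bound $\mathbb E\bar g-g$. Put $R=R_0+R_1$.

*Step 1: replacing $\bar\mu$ and $\bar Q$.* By (6), Proposition 6 applies to the averaged and true models with

$$\eta(s)=C\Big(b+\ell_a\sum_i\varepsilon_i(s)\langle x(s)-X_i\rangle\Big).$$

Let $\bar\eta=\int\eta\nu$. Then $|\bar\mu-\mu|\le C\bar\eta\nu$ and $|\nabla\bar Q|\le CR$. Moreover,

$$|\nabla(\bar Q-Q)|\le\int|\nabla_xp_b|\,|\bar V-V|+\int|\nabla_x(p_b-p)|\,|V|\le CR\bar\eta.$$

Since $\sum_i\dot\varepsilon_i=0$, every Lipschitz function $f$ satisfies

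$$\Big|\sum_i\dot\varepsilon_i(s)f(X_i)\Big|\le\operatorname{Lip}(f)\,\ell_a\sum_{i,j}|\alpha_{ij}(s)|\langle x(s)-X_i\rangle.$$

Define $\Phi(x)=\sum_i\varepsilon_i(x)Q(X_i)$. From (9),

$$\Big|\bar g-\int\mu\,\dot\pi\cdot\nabla_a\Phi(x(s))\,ds\Big|\le CR\,\bar\eta\,\ell_a\int\nu\sum_{i,j}|\alpha_{ij}|\langle x(s)-X_i\rangle\,ds.$$

By Proposition 2(a), the right side has expectation at most $CR(\ell_a+b)$.

*Step 2: the mean of $\nabla\Phi$.* The responsibilities are unchanged when $x$ and all the samples are translated together. Therefore

$$\nabla_x\Phi+\sum_l\nabla_{X_l}\Phi=\sum_i\varepsilon_i(x)\nabla Q(X_i).$$

The function $\Phi^{-l}$ does not depend on $X_l$, so integration by parts gives

$$\mathbb E\nabla_{X_l}\Phi=-\mathbb E\big[(\Phi-\Phi^{-l})\nabla\log\beta(X_l)\big].$$

There is no boundary term, since $\Phi$ is bounded and $\beta$ decays exponentially. Also,

$$\Phi-\Phi^{-l}=\varepsilon_l\sum_{i\ne l}\varepsilon_i^{-l}\big(Q(X_l)-Q(X_i)\big).$$

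We have $|\nabla\log\beta|\le L$, $\operatorname{Lip}(Q)\le CR$ and $\operatorname{Lip}(\nabla Q)\le R_2+CR_0$. Proposition 2(a), with $M=0$, now yields

$$|\mathbb E\nabla\Phi(x(s))-\nabla Q(x(s))|\le C(R+R_2)\,\ell_a\,e^{C|s|}.$$

Integrate against $\mu|\dot\pi|\le C(1+|s|)\nu$ and compare with (1). ∎

## A.4 The Lower Bound

We use the coordinate in (A5) and take $h_0$ small. The estimate is linear in the rewards:

$$\hat g=\sum_iz_ir_i,\qquad z^\top=\partial_\theta(w^\top G).$$

The vector $z$ depends only on the pairs $(X_i,S_i')$. Conditioning on these pairs gives

$$\operatorname{Var}\hat g\ge L^{-1}\,\mathbb E|z|^2. \tag{11}$$

**Proposition 7.** *$\mathbb E|z|^2\ge c\mathcal V_0$.*

*Proof.* We apply the estimator to a test reward. Fix a Lipschitz function $\psi$ with $\psi(y)=e\cdot y$ for $|y|\le1$ and $\psi(y)=0$ for $|y|\ge2$.

Freeze $\theta$. Let $f_\delta$ be the function $\delta\psi((a-\pi_\theta(s))/\delta)$, convolved with a smooth probability kernel of radius $\delta/(2L+2)$. Then

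$$|f_\delta|\le C\delta,\qquad|\nabla f_\delta|\le C,\qquad|\nabla^2f_\delta|\le C/\delta.$$

Moreover, $\nabla_af_\delta=e$ on the graph of $\pi_\theta$, and $f_\delta=0$ where $|a-\pi_\theta(s)|>3\delta$. By (A1), $\int\beta f_\delta^2\le C\delta^{d_a+2}$.

Under the reward $f_\delta$, the value is $O(\delta)$. For small $\delta$, equation (1) gives

$$g[f_\delta]=\int\mu\chi\,(1+O(\delta))\ge c. \tag{12}$$

Take $\delta=\rho\ell_a$ and apply Theorem 2 to the noiseless rewards $f_\delta(X_i)$. The bias is at most $C(\ell_a+b+1/\rho+\rho/N)$, and $N\ge1/\ell_a$. Choose $\rho$ large, and then $h_0$ small. We get $\mathbb E\sum_iz_if_\delta(X_i)\ge c$. By Cauchy–Schwarz,

$$c\le\mathbb E|z|^2\cdot n\int\beta f_\delta^2\le C\,\mathbb E|z|^2\,n\ell_a^{d_a+2}.\qquad∎$$

By (A5), $\alpha_{ij}(s)$ does not change sign as $s$ varies. Hence every term of

$$H(s_1,s_2)=\sum_{i\ne j}\alpha_{ij}(s_1)\alpha_{ij}(s_2)$$

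is nonnegative.

**Proposition 8.** *Let $\tau<1$. For $s_1,s_2\in B$ with $|s_1-s_2|\le\ell_s$,*

$$\mathbb E\big[H(s_1,s_2);\ |w|^2\ge c/N\big]\ge\frac{c\,\ell_a^{-2}}{\tau^2+|s_1-s_2|/\ell_s}.$$

*Proof.* Here $m=1$. By exchangeability, it suffices to bound the term $(i,j)=(1,2)$ and multiply by $n(n-1)$.

*Placing two samples.* Let $\Delta=\tilde x_1-\tilde x_2$ and $\bar e=(0,e)$. Since $\ell_s\le\ell_a$, the action part of $\Delta$ is at most $L$ times its state part in length. So $|\Delta|\le(1+L)|s_1-s_2|/\ell_s$, and there is a unit vector $v_0\perp\Delta$ with $v_0\cdot\bar e\ge1/(1+L)$.

Put $v=\tilde X_1-\tilde X_2$ and $y=(\tilde X_1+\tilde X_2)/2$. Restrict them by

$$|v-v_0|\le\frac1{2+2L},\quad|v\cdot\Delta|\le\tau^2,\quad|y-\tilde x_1|\le1,\quad|v\cdot(y-\tilde x_1)|\le\tau^2.$$

This set has volume at least $c\tau^4/(\tau^2+|\Delta|)$, and $\beta(X_1),\beta(X_2)\ge c$ on it. Its probability, multiplied by $n(n-1)$, is therefore at least $c\tau^4/(\tau^2+|\Delta|)$.

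On this set, $v\cdot\bar e\ge c$ and $k_1/k_2\in[e^{-2},e^2]$ at both $x_1$ and $x_2$. Also $\|X_i-x_t\|\le\rho_0$ for $i,t\in\{1,2\}$, with a constant $\rho_0$. We condition on such $X_1$ and $X_2$.

*The other samples.* The two $\|\cdot\|$-balls of radius $\rho_0$ around $x_1$ and $x_2$ have $\beta$-mass at most $C/n$, and $n\ge h_0^{-d}$. With probability at least some constant $2c_0$, they contain no other sample.

The sums $\sum_{l>2}e^{-\|x_t-X_l\|^2/2}$ have bounded means. By Markov's inequality, with probability at least $c_0$ the balls contain no other sample and both sums are at most $C$. On this event,

$$\sum_{l>2}\frac{k_l(x_t)}{k_1(x_t)}\le\sum_{l>2}e^{-(\|x_t-X_l\|^2-\rho_0^2)/2}\le C.$$

Thus $\varepsilon_1\varepsilon_2\ge c$ at both points, and $\alpha_{12}(s_1)\alpha_{12}(s_2)\ge c\ell_a^{-2}\tau^{-4}$.

*The weights.* The tube $\mathcal T=\{|a-\pi_\theta(s)|\le(1+L)\rho\ell_a\}$ contains every point within $\|\cdot\|$-distance $\rho$ of the graph. Hence

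$$\sum_{X_l\notin\mathcal T}\int_B\varepsilon_l\le\frac1\rho\int_B\sum_l\varepsilon_l(s)\langle x(s)-X_l\rangle\,ds.$$

By Proposition 1 with $I=\{1,2,l\}$, the conditional mean of the right side is at most $C/\rho$. The conditional mean number of samples in $\mathcal T$ is at most $2+C\rho^{d_a}N$.

Choose $\rho$ to be a large constant. With conditional probability at least $1-c_0/2$, the tube contains at most $CN$ samples, and these carry at least half of $\sum_l\int_B\varepsilon_l=|B|$. Since $\mu_0\ge1/L$ on $B$, Cauchy–Schwarz then gives $|w|^2\ge c/N$.

Both events occur with conditional probability at least $c_0/2$. Multiplying the bounds proves the claim. ∎

**Proof of the lower bound in Theorem 1.** If $\tau=1$, then $\mathcal V\le C\mathcal V_0$, and (11) and Proposition 7 suffice. Let $\tau<1$.

*Step 1: decomposing $z$ over pairs.* The discounted state measure of the fitted model is

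$$\hat\mu=\mu_0+\gamma\sum_l(w^\top G)_l\,\operatorname{Law}(S_l'+b\xi),$$

where the law is over $\xi$ alone. Let $F_{ij}=\int\alpha_{ij}\,d\hat\mu=-F_{ji}$, and let $G_i$ be row $i$ of $G$. Then

$$z^\top=\big(\dot w^\top+\gamma w^\top G\,\partial_\theta\hat P\big)G=\sum_{i,j}F_{ij}G_i=\sum_{i<j}F_{ij}(G_i-G_j).$$

A chain started at $j\ne i$ needs at least one step to reach $i$, so $G_{ji}\le\gamma G_{ii}$. As $G_{ii}\ge1$, we get $|G_i-G_j|\ge1-\gamma$. Therefore

$$|z|^2\ge(1-\gamma)^2\sum_{i<j}F_{ij}^2-\sum_{\{i,j\}\ne\{i',j'\}}|F_{ij}||F_{i'j'}|\,G_i\cdot G_{i'},$$

where the last sum runs over ordered pairs $(i,j)$ and $(i',j')$.

Expand $\hat\mu$ and $G$ in powers of $\gamma$. The last sum is at most

$$\sum_{k\le t,\ k'\le t'}\gamma^{t+t'}\,\mathbb E\big[|\omega_1\omega_2|;\ \text{marked pairs differ, last indices agree}\ \big|\ \text{data}\big]$$

for two stored walks. Agreement of the last indices implies $\mathcal R$. Proposition 4 gives

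$$\mathbb E|z|^2\ge c\,\mathbb E\sum_{i\ne j}F_{ij}^2-C\mathcal V_0. \tag{13}$$

*Step 2: the sum of squares.* Each $\alpha_{ij}$ has constant sign, and $(w^\top G)_l\ge w_l$. Thus

$$F_{ij}^2\ge\Big(\int\mu_0\alpha_{ij}\Big)^2+\gamma^2\sum_lw_l^2\big(\mathbb E_\xi\alpha_{ij}(S_l'+b\xi)\big)^2.$$

Both $w$ and $\alpha$ depend only on $\mathbf X$. Given $\mathbf X$, each $S_l'$ has density at least $1/L$ on $B$. Hence

$$\mathbb E\sum_{i\ne j}F_{ij}^2\ge c\iint_{B^2}\mathbb EH(s_1,s_2)\,ds_1ds_2+c\int_B\mathbb E\big[|w|^2H(y+b\xi_1,y+b\xi_2)\big]dy.$$

If $b\ge\ell_s$, apply Proposition 8 to the first term. Since $N=\ell_s^{-d_s}$ and $u=1$, this term is at least

$$c\,\ell_a^{-2}\ell_s^{d_s}\int_B\frac{dv}{\tau^2+|v|}=c\mathcal V.$$

If $b<\ell_s$, restrict the second term to $|y|\le\frac12$, $|\xi_1|\le1$ and $|\xi_2-\xi_1|\le1$. By Proposition 8, it is at least

$$c\,N^{-1}\ell_a^{-2}\int_B\frac{dv}{\tau^2+u|v|}=c\mathcal V.$$

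In both cases, (13) gives $\mathbb E|z|^2\ge c\mathcal V-C\mathcal V_0$. Proposition 7 gives $\mathcal V_0\le C\,\mathbb E|z|^2$. Hence $\mathbb E|z|^2\ge c\mathcal V$, and (11) concludes the proof. ∎

## A.5 Consistency and the Nearest-Neighbor Limit

**Proof of Theorem 3.** By (3) and Theorem 1, consistency is equivalent to $\mathcal V\to0$. When $h\ge n^{-1/d}$, we have $1/\mathcal V\asymp nh^{d_a+2}$.

Let $d_s\le2$. When $h<n^{-1/d}$, both $1/\mathcal V$ and $nh^{d_a+2}$ are at most $Cn^{(d_s-2)/d}\le C$. This proves the first case.

Let $d_s\ge3$. When $h\ge n^{-1/d}$, both $1/\mathcal V$ and $n^{d_s/d}h^2$ are at least $cn^{(d_s-2)/d}$, which tends to infinity. When $h<n^{-1/d}$,

$$1/\mathcal V\asymp n^{d_s/d}h^2+\min\big(n^{(d_s-1)/d}b,\ n^{(d_s-2)/d}\big).$$

This proves the second case. ∎

**Proof of Theorem 4.** (a) Here $u=1$ and $d_s\ge2$, so $\mathcal E\le C$ uniformly in $\tau$. The first claim follows from (3).

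As $\tau\to0$, the responsibilities converge pointwise to the nearest-neighbor weights. By dominated convergence, $\hat J_\tau\to\hat J_0$ pointwise and in $L^2(\Theta)$. Along a sequence $\tau_k\to0$, Fatou's lemma gives

$$\mathbb E\liminf_k\int_\Theta|\nabla\hat J_{\tau_k}-\nabla J|^2\,d\theta\le C|\Theta|e_n.$$

Almost surely, a subsequence attaining the lower limit is bounded in $W^{1,2}(\Theta)$, and so converges weakly to $\hat J_0$. Weak lower semicontinuity of the norm gives the second claim.

(b) The stated choice gives $\ell_s=\ell_a^{4/d_s}\le\ell_a$, so it is admissible.

For the lower bound, put $\delta=n^{-1/(d_a+4)}$ and take $f_\delta$ from the proof of Proposition 7. Compare two reward laws on $\{-1,1\}$, conditionally independent of the next state, with means $0$ and $c_1\delta f_\delta$. For small $c_1$, both satisfy (A2) with $R_0,R_1,R_2\le1$.

By (12), their gradients differ by at least $cc_1\delta$. The Kullback–Leibler divergence of the second data distribution from the first is at most

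$$n\int\beta\,(c_1\delta f_\delta)^2\le Cc_1^2\,n\delta^{d_a+4}=Cc_1^2.$$

For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. By the two-point argument [20, Section 2.4], every estimator then errs by at least half the difference of the gradients, with probability at least $1/4$, under one of the two laws. Its mean squared error is therefore at least $c\delta^2$. ∎
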